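# The Price of Static Promotion in the Online Bass Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Lin et al. (2022) select and promote online content under the online Bass diffusion model (OBM), holding the promotion probabilities fixed for $L$ periods. We ask how far even their exact optimum can be improved by changing the probabilities over time, and how many changes this takes. **Methodology:** We use the deterministic, undiscounted OBM with one candidate set and a unit promotion budget per period. We bound the worst-case ratio between the best dynamic policy and the best policy with $k$ constant phases. **Results:** For all $L$ and $k$, the ratio lies between $\ln L/(ek)$ and $\ln L/(ek)+5$. Suppose further that the innovative coefficients are at most $\bar p$, and let $c=\bar p/(1-e^{-\bar p})$. Guaranteeing a fixed ratio $1+\varepsilon$ takes $\Theta(\ln L)$ phases if $1+\varepsilon>c$, and $\Theta(L)$ phases if $1+\varepsilon<c$. In the first case, for small $\varepsilon$ and $L\to\infty$, the number of phases is $(1+O(\sqrt\varepsilon))\ln L/\sqrt{12\varepsilon}$. **Managerial Implications:** In the worst case, updating every $W$ periods loses a factor asymptotic to $(\ln W)/e$, while geometrically spaced updates lose a bounded factor. The logarithmic losses require very small innovative coefficients.

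Key words: Online Content, Bass Diffusion, Static Policies, Worst-Case Analysis

## 1. Introduction

A content platform divides its users' attention among many pieces of content, each of which also spreads by word of mouth. Lin et al. (2022) model this by the candidate generation and promotion (CGP) problem and give a $(1-1/e)$-approximation. Their benchmark is the best *static* policy, which uses one vector of promotion probabilities for the whole planning window. They motivate this restriction by the difficulty of frequent changes, and they propose to re-solve at regular intervals. The restriction loses adoptions in two ways.

**Example 1 (Different time scales).** Consider content with innovative coefficient $p$ and imitative coefficient $q$. While adoption is low, an impression in period $t$ yields about $p(1+q)^{L-t}$ adoptions by period $L$. Its value therefore fades over about $1/q$ periods. A dynamic policy can serve fast content first and slow content later. A static policy keeps paying for fast content after its useful time has passed.

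**Example 2 (Repeated exposure).** Take $L$ pieces of content with $p=1$, $q=0$ and no initial adopters. Showing a different piece in each period yields $L$ adoptions per user. The uniform static policy shows some pieces twice and others never, and yields about $(1-1/e)L$.

These examples lead to our question:

> *What fraction of the attainable adoptions can a platform guarantee if it sets its promotion probabilities only $k$ times?*

### 1.1. Contribution and Organization

All results are worst-case statements about the deterministic OBM. Except in Remark 2, the imitative effect is undiscounted.

- **The cost of few updates.** The optimum of the CGP problem can be improved by a factor $(\ln L)/e+O(1)$, and by no more. With $k$ phases the factor is $\ln L/(ek)+O(1)$, uniformly in $k$ (Theorem 1). The lower bound holds even when the update times are optimized for the instance.
- **The cost of regular updates.** With windows of $W$ periods, the factor is $(1/e+o(1))\ln W$, however many windows there are (Corollary 1).
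- **The number of updates needed for near-optimality.** With $\lceil \ln L/\delta\rceil$ phases, $\delta$ small and $L\to\infty$, the factor is the larger of $\bar p/(1-e^{-\bar p})$ and $1+\delta^2/12+O(\delta^3)$ (Theorem 2). In this regime the losses of Examples 1 and 2 do not compound. The required number of phases jumps from logarithmic to linear at the first value, which is $e/(e-1)$ when $p$ is unrestricted (Corollary 2).

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 present the results, and Section 6 concludes. The proofs are in the appendix.

## 2. Literature Review

The closest work is Lin et al. (2022), whose model adapts that of Bass (1969). They compare window lengths by simulation but do not bound the loss against dynamic promotion. We follow their working-paper formulation. The journal version (Lin et al. 2024) also gives a $(1-1/e)$ guarantee. Bai and Cardonha (2023) give a fully polynomial approximation scheme for the cardinality-constrained continuous knapsack problem with concave piecewise-linear utilities, which has the same structure as the static CGP problem. Such algorithms reduce the gap to the static optimum. Our lower bounds apply to that optimum itself, and hence to every static algorithm.

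A second stream describes optimal dynamic advertising in diffusion and opinion models (Horsky and Simon 1983, Eshghi et al. 2017, Fibich and Golan 2025). Wang et al. (2026) characterize the optimal division of traffic among creators in a model where traffic multiplies the whole Bass growth rate. They evaluate simple heuristics numerically. We know of no worst-case bound for static or $k$-phase promotion in the OBM.

In revenue management, static prices are asymptotically optimal in the model of Gallego and van Ryzin (1994), and they are within a constant factor of optimal for a reusable resource (Besbes et al. 2022). Theorem 1 shows that static promotion has no constant guarantee.

We borrow three ideas. The weights in Theorem 1(i) form the normalized maximum likelihood distribution of Shtarkov (1987). Randomly shifted geometric grids are standard in search and latency problems (Kao et al. 1996, Goemans and Kleinberg 1998). The lower bound in Section 5.1 resembles a distortion estimate in quantization theory (Gray and Neuhoff 1998).

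## 3. Online Bass Diffusion with Limited Updates

### 3.1. Formulation

An instance consists of a horizon $L$, a finite corpus $\mathcal V$ and a capacity $K\ge1$. Each $v\in\mathcal V$ has coefficients $p_v,q_v\ge0$ with $p_v+q_v\le1$, and an initial adopted fraction $a_{v,0}\in[0,1)$. We drop $v$ when discussing one piece of content. Under a schedule $x\in[0,1]^L$, the adopted fraction follows
$$a_t=a_{t-1}+(1-a_{t-1})(px_t+qa_{t-1}),\qquad t=1,\dots,L. \tag{1}$$
This is equation (1) of Lin et al. (2022) divided by the market size. Write $F(x)=a_L$.

A *policy* is a family of schedules with $\sum_v x_{v,t}\le1$ for every $t$, at most $K$ of which are nonzero. Its value is $\sum_vF_v(x_v)$. It has *$k$ phases* if the periods can be split into at most $k$ intervals on each of which all schedules are constant. Let $\mathrm{OPT}_k$ be the best value of such a policy.

Each $F_v$ is nondecreasing, so requiring the whole budget to be spent changes nothing. Thus $\mathrm{OPT}_1$ is the optimum of the CGP problem, and $\mathrm{OPT}_L$ is the dynamic optimum. For $\bar p\in(0,1]$, define
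$$\Gamma(L,k;\bar p)=\sup\frac{\mathrm{OPT}_L}{\mathrm{OPT}_k},$$
where the supremum is over instances with horizon $L$, positive optimum and all $p_v\le\bar p$.

Our upper bounds keep the candidate set of the dynamic policy, so they hold for every $K$. Our lower bounds use $K=|\mathcal V|$ and $a_{v,0}=0$.

### 3.2. Two Indices of Adoption

Let $f(z)=z/(1+z)$. Let $c(u)=u/(1-e^{-u})$, with $c(0)=1$. The function $c$ is increasing and satisfies $c(u)\le1+u$. Put $o_0=a_0/(1-a_0)$ and $U_t=p\sum_{s\le t}x_s$, and define
$$\ell(x)=o_0(1+q)^L+p\sum_{t=1}^L(1+q)^{L-t}x_t,$$
$$\hat\ell(x)=e^{U_L}\Big[o_0(1+q)^L+\sum_{t=1}^L(1+q)^{L-t}\big(e^{-U_{t-1}}-e^{-U_t}\big)\Big].$$

**Lemma 1 (Basic bounds).** *The function $F$ is nondecreasing, $F(x)\le\min\{1,\ell(x)\}$, and $F(\beta x)\ge\beta F(x)$ for $\beta\in[0,1]$. If $y\le x$, then $F(x)-F(y)\le\ell(x)-\ell(y)$.*

**Lemma 2 (Index approximation).** *For every schedule, $\ell(x)\le\hat\ell(x)\le e^{U_L}\ell(x)$ and*
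$$f(\hat\ell(x))\le F(x)\le\max\Big\{1+q,\ c\big(\max_tpx_t\big)\Big\}\,f(\hat\ell(x)).$$

In particular $F\ge f(\ell)$. Since $F\le1$, it follows for every $S>0$ that
$$\ell(y)\ge \frac{F(x)}S\quad\Longrightarrow\quad F(y)\ge\frac{F(x)}{S+F(x)}\ge\frac{F(x)}{S+1}. \tag{2}$$

## 4. Promotion with Few Updates

Define
$$\Lambda_t=\max_{1/2\le\theta\le1}\frac{\theta^{t-1}}{\sum_{s=1}^L\theta^{s-1}},\qquad S_L=\sum_{t=1}^L\Lambda_t .$$
With $\theta=1/(1+q)$, the fraction is the share that period $t$ contributes to the promotion term of $\ell$ under a constant schedule.

**Theorem 1 (Price of limited updates).** *For all $1\le k\le L$ and $\bar p\in(0,1]$:*

*(i) $S_L\le\Gamma(L,1;\bar p)\le S_L+1$.*

*(ii) $\dfrac{\ln L}{ek}\le\Gamma(L,k;\bar p)\le\dfrac{\ln L}{ek}+5$.*

The proof is in Appendix A.2. The lower bound uses one piece of content for each period. The upper bounds average a dynamic policy with weights that do not depend on the instance. By (2), saturation adds at most one to the resulting ratio.

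The phases used for (ii) end at times $\lfloor L^{j/k}\rfloor$. Equal windows behave very differently.

**Corollary 1 (Regular updates).** *Let $L=nW$, and require the phases to be the $n$ consecutive windows of length $W$. The worst-case ratio of $\mathrm{OPT}_L$ to the best such policy is $(1/e+o(1))\ln W$ as $W\to\infty$, uniformly in $n$.*

The lower bound allows all windows to be optimized jointly, so it also covers periodic re-solving. For example, $\sqrt L$ equal windows can lose a factor asymptotic to $\ln L/(2e)$. By contrast, $\lceil\ln L\rceil$ geometric phases always lose a factor below $6$.

**Remark 1 (Small innovative coefficients are necessary).** If all $p_v\ge p_0>0$, then
$$\mathrm{OPT}_L/\mathrm{OPT}_1\le e^{-1}\ln\ln(3K/p_0)+5.$$
Our hard instances for Theorem 1 have $K\le L$ and use coefficients that are exponentially small in $L$.

**Remark 2 (Discounted adopters).** In Appendix A of Lin et al. (2022), an adopter's influence decays by a factor $\gamma$ per period. For each fixed $\gamma\in(0,1]$, the worst-case ratio in that model is at least $(\ln L-O_\gamma(1))/(ek)$.

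## 5. Promotion with Near-Optimal Adoption

The additive constant in Theorem 1 hides what happens when $k$ is a large multiple of $\ln L$. The next theorem resolves that regime.

**Theorem 2 (Sharp trade-off).** *There are absolute constants $\delta_0,C>0$ with the following property. For all $\bar p\in(0,1]$ and $\delta\in(0,\delta_0]$, every limit point $\Gamma_\infty$ of $\Gamma(L,\lceil\ln L/\delta\rceil;\bar p)$ as $L\to\infty$ satisfies*
$$\max\Big\{c(\bar p),\,1+\frac{\delta^2}{12}-C\delta^3\Big\}\le\Gamma_\infty\le\max\Big\{c(\bar p),\,1+\frac{\delta^2}{12}+C\delta^4\Big\}.$$

**Corollary 2 (Required number of phases).** *Fix $\bar p\in(0,1]$ and $\varepsilon>0$. Let $k^*(L)$ be the least $k$ with $\Gamma(L,k;\bar p)\le1+\varepsilon$.*

*(i) If $1+\varepsilon<c(\bar p)$, then $k^*(L)=\Theta(L)$.*

*(ii) If $1+\varepsilon>c(\bar p)$, then $k^*(L)=\Theta(\ln L)$. If also $\varepsilon$ is below an absolute constant, every limit point of $k^*(L)/\ln L$ equals $(1+O(\sqrt\varepsilon))/\sqrt{12\varepsilon}$, with an absolute implied constant.*

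### 5.1. Two Families of Hard Instances

The first family develops Example 2.

**Proposition 1 (Repeated exposure).** *If $k<L$ and $\xi=\sqrt{k/L}$, then*
$$\frac1{\Gamma(L,k;\bar p)}\le\frac\xi{\bar p}+\frac1{(1-\xi)\,c(\bar p)}.$$

The second family spreads the time scales $1/q_v$ evenly on a logarithmic axis. It also makes each piece of content slightly saturated. Saturation prevents a phase from concentrating on the one piece that suits it best, so many pieces must be promoted at slightly wrong times.

**Proposition 2 (Many time scales).** *There is an absolute constant $C$ such that, for all $\bar p\in(0,1]$ and all $\delta>0$ below an absolute constant,*
$$\liminf_{L\to\infty}\Gamma(L,\lceil\ln L/\delta\rceil;\bar p)\ge1+\delta^2/12-C\delta^3 .$$

### 5.2. Averaging over a Random Geometric Calendar

For the upper bound, we average a dynamic policy over the cells of a randomly shifted geometric grid. This multiplies each term of $\ell$ by a random factor, which can have a large variance. The next lemma bounds the expected loss uniformly over all growth rates and saturation levels.

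**Lemma 3 (Random averaging).** *There is an absolute constant $C_0\ge0$ for which the following holds with $\rho(\delta)=1+\delta^2/12+C_0\delta^4$. Let $0<\delta\le\ln2$, $h=e^\delta$, $t>0$ and $r\ge0$. Let $\sigma=th^{-Z}$ with $Z$ uniform on $[0,1]$, and let*
$$R=\frac1{(h-1)\sigma}\int_\sigma^{h\sigma}e^{-r(s-t)}\,ds .$$
*Then $\mathbb E f(zR)\ge f(z)/\rho(\delta)$ for all $z\ge0$.*

**Proposition 3 (Matching policy).** *Let $0<\delta\le\ln2$ and $0<\eta\le1/4$. There is $k_0=k_0(\delta,\eta)$ such that, whenever $k\ge\ln L/\delta+k_0$,*
$$\Gamma(L,k;\bar p)\le(1+O(\eta))\max\{c(\bar p),\rho(\delta)\}.$$
*The implied constant is absolute.*

The proof sorts content by $q$. Fast content needs only a bounded number of initial periods. Medium content loses the factor $\rho(\delta)$ but almost nothing from repeated exposure. Slow content loses the factor $c(\bar p)$ but almost nothing from timing. This is why Theorem 2 contains the maximum of the two factors.

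## 6. Conclusion

In the undiscounted OBM, the worst-case cost of static promotion is a factor $(\ln L)/e+O(1)$. Logarithmically many well-placed updates bring it arbitrarily close to $c(\bar p)$, and any fixed improvement below $c(\bar p)$ takes linearly many.

Our upper bounds convert a given dynamic policy and do not address how to compute one. We have not optimized the constant $k_0$, which is large in our proof. The exact limit for intermediate $\delta$ and matching upper bounds with discounted adopters remain open.

## References

Bai, M. and Cardonha, C. (2023). Cardinality-constrained continuous knapsack problem with concave piecewise-linear utilities. arXiv:2302.03781.

Bass, F. M. (1969). A new product growth for model consumer durables. *Management Science*, 15(5):215–227.

Besbes, O., Elmachtoub, A. N., and Sun, Y. (2022). Static pricing: Universal guarantees for reusable resources. *Operations Research*, 70(2).

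Eshghi, S., Preciado, V. M., Sarkar, S., Venkatesh, S. S., Zhao, Q., D'Souza, R., and Swami, A. (2017). Spread, then target, and advertise in waves: Optimal budget allocation across advertising channels. arXiv:1702.03432.

Fibich, G. and Golan, A. (2025). Optimal promotions of new products on networks. arXiv:2504.06967.

Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40(8):999–1020.

Goemans, M. and Kleinberg, J. (1998). An improved approximation ratio for the minimum latency problem. *Mathematical Programming*, 82:111–124.

Gray, R. M. and Neuhoff, D. L. (1998). Quantization. *IEEE Transactions on Information Theory*, 44(6):2325–2383.

Horsky, D. and Simon, L. S. (1983). Advertising and the diffusion of new products. *Marketing Science*, 2(1):1–17.

Kao, M.-Y., Reif, J. H., and Tate, S. R. (1996). Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131(1):63–79.

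Lin, Y., Wang, M., Shen, Z.-J. M., Zhang, H., and Zhang, R. (2022). Content promotion for online content platforms with diffusion effect. Working paper.

Lin, Y., Wang, M., Zhang, H., Zhang, R., and Shen, Z.-J. M. (2024). Content promotion for online content platforms with the diffusion effect. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2022.0172.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3).

Wang, Z., Feng, L., and Wan, Z. (2026). Dynamic traffic allocation for revenue maximization on creator economy platforms. arXiv:2608.02293.

## Appendix A: Proofs

We use throughout that $f$ is increasing, concave and $1$-Lipschitz, and that $f(\beta z)\ge\beta f(z)$ for $\beta\in[0,1]$.

### A.1. Proofs in Section 3

**Proof of Lemma 1.** Write (1) as $a_t=\Phi(a_{t-1},px_t)$, where $\Phi(a,u)=a+(1-a)(u+qa)$. On $[0,1]\times[0,1-q]$ we have
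$$0\le\Phi\le1,\qquad 0\le\partial_a\Phi=1+q-u-2qa\le1+q,\qquad0\le\partial_u\Phi\le1 .$$
Induction on $t$ gives monotonicity and the bound on $F(x)-F(y)$. The inequalities $\Phi(a,u)\le(1+q)a+u$ and $a_0\le o_0$ give $F\le\ell$. Finally, $\Phi(\beta a,\beta u)\ge\beta\Phi(a,u)$ and $a_0\ge\beta a_0$ give $F(\beta x)\ge\beta F(x)$. ∎

**Proof of Lemma 2.** Let $u_t=px_t$. The first claim follows from
$$u_t\le e^{U_L-U_t}(e^{u_t}-1)=e^{U_L}\big(e^{-U_{t-1}}-e^{-U_t}\big)\le e^{U_L}u_t.$$
Define $o_t=e^{u_t}(1+(1+q)o_{t-1})-1$. Multiplying by $e^{-U_t}$ and unrolling the recursion gives $o_L=\hat\ell(x)$. The numbers $b_t=f(o_t)$ satisfy $b_0=a_0$ and $b_t=\hat\Phi(b_{t-1},u_t)$, where
$$\hat\Phi(b,u)=b+\frac{1-b}{1+qb}\,\big(qb+1-e^{-u}\big).$$
Since $\hat\Phi\le\Phi$ and $\Phi$ is monotone, $b_t\le a_t$ for all $t$.

Let $G=\max\{1+q,c(\max_tu_t)\}$. We show $a_t\le Gb_t$ by induction. Write $b=b_{t-1}$. If $Gb\ge1$, then $Gb_t\ge1\ge a_t$. Otherwise,
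$$a_t\le\Phi(Gb,u_t)=G\big[b+(1-Gb)(qb+u_t/G)\big]\le G\hat\Phi(b,u_t),$$
because $(1-Gb)(1+qb)\le1-b$ and $u_t/G\le1-e^{-u_t}$. ∎

### A.2. Proofs in Section 4

We need two estimates. First, $(1-1/v)^{v-1}\ge1/e$ for $v\ge2$. Second, for $\theta\in[1/2,1]$ and integers $n\ge1$, $j\ge0$,
$$\frac{\theta^j}{\sum_{s=0}^{n-1}\theta^s}\le\frac1n+(1-\theta)\theta^j,\qquad (1-\theta)\theta^j\le\begin{cases}1/2,&j=0,\\ 1/(ej),&j\ge1.\end{cases} \tag{3}$$
The first inequality follows from the identity $1/\sum_{s=0}^{n-1}\theta^s=1-\theta+1/\sum_{s=1}^n\theta^{-s}$. The bound for $j\ge1$ follows from $\theta\le e^{-(1-\theta)}$.

**Proof of Theorem 1.** *Lower bounds.* Take pieces $v=1,\dots,L$ and numbers $\theta_v\in(1/2,1]$. Set $q_v=1/\theta_v-1$ and $p_v=\zeta/\sum_{s=1}^L(1+q_v)^{L-s}$. For small $\zeta>0$ this is a valid instance with $p_v\le\bar p$, and
$$\ell_v(x_v)=\zeta\,\frac{\sum_t\theta_v^{t-1}x_{v,t}}{\sum_s\theta_v^{s-1}}.$$
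One phase contributes at most $\zeta$ to $\sum_v\ell_v$, so $\mathrm{OPT}_k\le k\zeta$. Promoting $v$ alone in period $v$ earns at least
$$\sum_vf\Big(\zeta\theta_v^{v-1}\Big/\sum_s\theta_v^{s-1}\Big).$$
Let $\zeta\to0$, and then let each $\theta_v$ approach the maximizer in $\Lambda_v$. This gives $\Gamma(L,k;\bar p)\ge S_L/k$.

We have $\Lambda_t\ge(1-\theta)\theta^{t-1}$ for all $\theta\in[1/2,1]$. Taking $\theta=\max\{1/2,1-1/t\}$ gives $\Lambda_t\ge1/(et)$. Hence $S_L\ge(\ln L)/e$.

*Upper bound in (i).* Let $x$ be an optimal dynamic policy, and set $y_{v,t}=S_L^{-1}\sum_\tau\Lambda_\tau x_{v,\tau}$. This is a feasible static policy. For $\theta=1/(1+q_v)$, the definition of $\Lambda_\tau$ gives
$$\sum_t\theta^ty_{v,t}\ge S_L^{-1}\sum_\tau\theta^\tau x_{v,\tau}.$$
Since $S_L\ge1$, we get $\ell_v(y_v)\ge\ell_v(x_v)/S_L\ge F_v(x_v)/S_L$. Now apply (2).

*Upper bound in (ii).* Let $h=L^{1/k}$. Use as phase endpoints the distinct numbers among $0,\lfloor h\rfloor,\dots,\lfloor h^k\rfloor$. Each phase $(\alpha,\beta]$ has $\beta\le2h\max\{\alpha,1\}$. For $2\alpha<\tau\le2\beta$, put
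$$w_\tau=\max_{1/2\le\theta\le1}\ \frac{\theta^\tau}{\sum_{\alpha<t\le\beta}\theta^t}.$$
Apply (3) with $n=\beta-\alpha$ and $j=\tau-\alpha-1\ge\alpha$. It gives
$$\sum_{2\alpha<\tau\le2\beta}w_\tau\le2+\frac12+\frac1e\sum_{j=\max\{\alpha,1\}}^{2\beta}\frac1j\le\frac52+\frac{1+\ln(4h)}e\le S:=4+\frac{\ln h}e .$$
On this phase set $y_{v,t}=S^{-1}\sum_{2\alpha<\tau\le2\beta}w_\tau x_{v,\tau}$, where $x_{v,\tau}=0$ for $\tau>L$. This policy is feasible. The intervals $(2\alpha,2\beta]$ cover all periods, so $\ell_v(y_v)\ge\ell_v(x_v)/S$ as before. Apply (2). ∎

**Proof of Corollary 1.** Apply the averaging of Theorem 1(i) within each window. The index falls by a factor at most $S_W$. The ratio is therefore at most $S_W+1$, which is at most $(\ln W)/e+6$ by Theorem 1.

For the lower bound, take pieces $3\le v\le W/\ln W$ with $1/(1+q_v)=\theta_v=1-1/v$. Choose $p_v$ so that
$$\ell_v(x_v)=\zeta\sum_t(1-\theta_v)\theta_v^{t-1}x_{v,t}. \tag{4}$$
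Promoting $v$ in period $v$ earns at least $\sum_vf(\zeta/(ev))$. Under a policy that is constant on windows, window $j=0,1,\dots$ contributes at most $\zeta\max_v\theta_v^{jW}\le\zeta W^{-j}$ to $\sum_v\ell_v$. Letting $\zeta\to0$ shows that the ratio is at least
$$(1-1/W)\sum_v\frac1{ev}=(1/e-o(1))\ln W. \qquad ∎$$

**Proof of Remark 1.** Assume $L\ge2$, and let $T=3K/p_0$. Define $\Lambda'_t$ like $\Lambda_t$, with the added restriction $\theta^{L-1}\ge1/T$. This restriction implies $1-\theta\le\ln T/(L-1)$. Use that bound in (3) for $1\le j\le(L-1)/\ln T$, and use $1/(ej)$ for larger $j$. The result is $\sum_t\Lambda'_t\le3+e^{-1}\ln\ln T$.

Put $S=4+e^{-1}\ln\ln T$. Give each candidate of an optimal dynamic policy $x$ the static probability
$$y_v=S^{-1}\Big(\frac1K+\sum_t\Lambda'_tx_{v,t}\Big).$$
This is feasible. If $(1+q_v)^{L-1}\le T$, then $\ell_v(y_v)\ge\ell_v(x_v)/S$. Otherwise $\ell_v(y_v)\ge p_0T/(KS)\ge1/S$. In both cases (2) applies. ∎

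**Proof of Remark 2.** In the discounted model, the new adoption in period $t$ is $n_t=(1-a_{t-1})(px_t+q\tilde a_{t-1})$, where $\tilde a_t=\gamma\tilde a_{t-1}+n_t$. Start from zero adoption and suppose $q+\gamma=1/\theta>1$. Linearizing in $p$ gives, uniformly in $x$,
$$F(x)=p\sum_tx_t\big[1+A(\theta^{t-L}-1)\big]+O(p^2),\qquad A=\frac q{q+\gamma-1}\ge1 .$$
The bracket lies between $A\theta^{t-L}(1-\theta^{L-t})$ and $A\theta^{t-L}$.

Take $\theta_v=1-1/v$ for $1+1/\gamma<v\le L$, so that $q_v<1$. Scale $p_v$ so that the upper estimate equals the right side of (4). To first order in $\zeta$, a $k$-phase policy earns at most $k\zeta$. Since $\theta_v^{L-v}\le e^{1-L/v}\le v/L$, promoting $v$ in period $v$ earns, to first order, at least
$$\zeta\sum_v\frac{1-v/L}{ev}=\zeta\,\frac{\ln L-O_\gamma(1)}e. \qquad ∎$$

### A.3. Proofs in Section 5

**Proof of Proposition 1.** Take $L$ pieces with $p=\bar p$ and $q=0$. Promoting each in its own period earns $\bar pL$.

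Under a $k$-phase policy, at most $k/\xi=\xi L$ pieces ever have promotion probability above $\xi$. Together they earn at most $\xi L$. Every other piece earns
$$1-\prod_t(1-\bar px_{v,t})\le1-e^{-U_{v,L}/(1-\xi)}\le\frac{1-e^{-U_{v,L}}}{1-\xi}.$$
Since $\sum_vU_{v,L}\le\bar pL$, Jensen's inequality gives $\sum_v(1-e^{-U_{v,L}})\le L(1-e^{-\bar p})$. Add the two bounds and divide by $\bar pL$. ∎

Proposition 2 needs a geometric lemma. Let $g(u)=\exp(1+u-e^u)$. This function increases up to $g(0)=1$, then decreases, and satisfies $g(u)=1-u^2/2+O(|u|^3)$ near $0$. Write $\operatorname{avg}_J$ for the average over an interval $J$.

**Lemma 4 (Timing error).** *Let at most $k$ intervals tile $[0,H]$, and add the degenerate intervals $\{0\}$ and $\{H\}$. With $J$ ranging over all of them, put*
$$Q(s)=\min\Big\{8\delta^2,\ \min_J\operatorname{avg}_{u\in J}\frac{(u-s)^2}2\Big\}.$$
*There is an absolute constant $C_1$ such that, for small $\delta$:*

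*(a) $\operatorname{avg}_{u\in J}g(u-s)\le1-(1-C_1\delta)Q(s)$ for every $J$ and $s$.*

*(b) $Q$ is $4\delta$-Lipschitz, and $\int_0^HQ\ge\delta^2H/4-(k+1)\delta^3/6$.*

**Proof.** (a) Choose $C_1$ so that $1-g(u)\ge(1-C_1\delta)u^2/2$ for $|u|\le16\delta$. This settles the case $J\subseteq[s-16\delta,s+16\delta]$. Otherwise, at least one third of $J$ is at distance at least $8\delta$ from $s$. There $1-g\ge(1-C_1\delta)32\delta^2$ by unimodality, which suffices because $32/3>8$.

(b) For an interval with midpoint $s_0$ and half-length $A$, the average in the definition of $Q$ equals $(s-s_0)^2/2+A^2/6$. Its slope is at most $4\delta$ in absolute value wherever it is below $8\delta^2$. This proves the Lipschitz bound.

Suppose $s$ lies to the right of the midpoint of $J$. Then every point to the left of $J$ is at least as far from $s$ as every point of $J$. The symmetric statement also holds. So between two consecutive midpoints, only the two corresponding intervals matter.

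Let their half-lengths be $A\le B$, and let $d=A+B$. At distance $u\in[0,d]$ from the midpoint of the shorter interval,
$$Q=\min\Big\{8\delta^2,\ \frac{u^2}2+\frac{A^2}6,\ \frac{(d-u)^2}2+\frac{B^2}6\Big\}.$$
The two parabolas cross at $u=d/2+(B-A)/6\le2d/3$.

If $d\le4\delta$, their minimum is at most $d^2/2\le8\delta^2$. Integration then gives
$$\int_0^dQ=\frac{d^3}{12}+\frac{d(B-A)^2}{36}\ge\frac{d^3}{12}\ge\frac{\delta^2d}4-\frac{\delta^3}6 .$$
If $d>4\delta$, both parabolas are at least $d^2/24\ge2\delta^2/3$ on $[d/2,d]$. Then $\int_0^dQ\ge\delta^2d/3$, so the last bound holds again. Sum over the at most $k+1$ gaps, whose lengths total $H$. ∎

**Proof of Proposition 2.** Let $H=\ln L$ and $k=\lceil H/\delta\rceil$. All $o(\cdot)$ terms refer to $L\to\infty$ with $\delta$ fixed, and are uniform over policies.

*The instance.* Take one piece for each integer $i$ with $s_i=i/H\in[\ln H,H-\ln H]$. There are $(1+o(1))H^2$ pieces. Set
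$$r_i=e^{-s_i},\qquad q_i=e^{r_i}-1,\qquad p_i=\delta Hr_ie^{1-r_iL}.$$
Since $H/L\le r_i\le1/H$, we have $\max_i q_i\to0$ and $\max_i p_iL\le e\delta H^2/L\to0$. The instance is therefore valid for large $L$, with $p_i\le\bar p$. Lemma 2 gives $F_i=(1+o(1))f(\ell_i)$, where
$$\ell_i=\delta H\sum_tx_{i,t}\,r_ie^{1-r_it}.$$
The substitution $t=e^u$ turns $r_ie^{1-r_it}\,dt$ into $g(u-s_i)\,du$.

*A dynamic policy.* Let $x_{i,t}$ be the length of $[t-1,t]\cap[e^{s_i},e^{s_i+1/H}]$. This is feasible, and
$$\ell_i\ge e^{-r_i}\delta H\int_0^{1/H}g=(1-o(1))\delta.$$
Hence $\mathrm{OPT}_L\ge(1-o(1))H^2f(\delta)$.

*Policies with $k$ phases.* Period 1 contributes at most $e\delta$ to $\sum_i\ell_i$, so we discard it at a cost of $O(1)$. The remaining phases $(\alpha,\beta]$ give intervals $J=[\ln\alpha,\ln\beta]$ that tile $[0,H]$. Let $x_{i,J}$ be the promotion probabilities on these phases. Put
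$$w_i=H\sum_Jx_{i,J}|J|,\qquad\chi_i=(1-C_1\delta)Q(s_i)\in[0,8\delta^2].$$
The budget constraints give $\sum_iw_i\le H^2$. Bounding the sum over each phase by an integral and using Lemma 4(a) gives
$$\ell_i\le\delta w_i(1-\chi_i).$$
By Lemma 4(b),
$$\sum_iQ(s_i)=H\int_0^HQ+o(H^2)\ge\big(\delta^2/12-o(1)\big)H^2 .$$

For all $z\ge0$ and real $\lambda$,
$$\lambda^2z+(1-\lambda)^2-f(z)=\frac{(\lambda z+\lambda-1)^2}{1+z}\ge0.$$
Take $z=\ell_i$ and $\lambda=(1+\chi_i/2)/(1+\delta)$. Since $(1+\chi_i/2)^2(1-\chi_i)\le1$ and $\chi_i\le8\delta^2$,
$$f(\ell_i)\le\frac{\delta w_i+(\delta-\chi_i/2)^2}{(1+\delta)^2}\le\frac\delta{(1+\delta)^2}\big[w_i+\delta-(1-2\delta)\chi_i\big].$$
Summing over $i$ yields
$$\mathrm{OPT}_k\le H^2f(\delta)\Big[1-\frac{(1-2\delta)(1-C_1\delta)}{1+\delta}\cdot\frac{\delta^2}{12}+o(1)\Big].$$
Comparison with the dynamic policy proves the claim. ∎

**Proof of Lemma 3.** Put $\kappa=h-1\le1$, $B=r\kappa t$ and $u=(t-\sigma)/(\kappa\sigma)$. Then $u$ has density $\kappa/(\delta(1+\kappa u))$ on $[0,1]$, and
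$$\frac1R=\omega(b,u):=\frac{be^{-bu}}{1-e^{-b}},\qquad b=\frac B{1+\kappa u}.$$
The function $\omega$ extends smoothly to $b=0$, with $\omega(0,u)=1$ and $\partial_b\omega(0,u)=1/2-u$. Treating $B$ and $\kappa$ as independent variables, define
$$D(B,\kappa)=\int_0^1(1+\kappa u)\Big[\omega\Big(\frac B{1+\kappa u},u\Big)-1\Big]du .$$
By the Cauchy–Schwarz inequality,
$$\mathbb Ef(zR)=\frac\kappa\delta\int_0^1\frac{z\,du}{(1+\kappa u)(\omega+z)}\ge\frac\kappa\delta\cdot\frac z{(1+z)(1+\kappa/2)+D}.$$
Moreover, $\delta(1+\kappa/2)/\kappa=(\delta/2)\coth(\delta/2)\le1+\delta^2/12$, and $\delta\le\kappa\le2\delta$. It therefore suffices to bound $D$ above by an absolute constant times $\kappa^4$.

We have $D(B,0)=0$ and
$$\partial_\kappa D=\int_0^1u\,(\omega-b\,\partial_b\omega)\,du-\frac12=\int_0^1u\,b\,\omega\Big(u+\frac1{e^b-1}\Big)du-\frac12 . \tag{5}$$

*Case $B\ge96$.* Since $B/2\le b\le B$, the last integral in (5) is at most
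$$\int_0^\infty2B^2ue^{-Bu/2}(u+2/B)\,du=48/B\le1/2 .$$
Thus $\partial_\kappa D\le0$ for $\kappa\in[0,1]$, and $D\le0$.

*Case $0\le B\le96$.* The partial fraction expansion of $1/(e^B-1)$ gives
$$\mu(B):=\int_0^1u\,\omega(B,u)\,du=\frac1B-\frac1{e^B-1}=\frac12-\sum_{n\ge1}\frac{2B}{B^2+4\pi^2n^2}.$$
By (5), for an absolute constant $c_1>0$,
$$\partial_\kappa D(B,0)=\mu-B\mu'-\frac12=-\sum_{n\ge1}\frac{4B^3}{(B^2+4\pi^2n^2)^2}\le-c_1B^3 .$$
For every $\kappa$ we have $D(0,\kappa)=0$ and $\partial_BD(0,\kappa)=\int_0^1(1/2-u)\,du=0$. Since $D$ is smooth on $[0,96]\times[0,1]$, it follows that $|\partial_\kappa^2D|\le2c_2B^2$ there, for an absolute constant $c_2$. Taylor's theorem gives
$$D\le\kappa B^2(c_2\kappa-c_1B).$$
The right side is positive only if $B<c_2\kappa/c_1$. Hence $D\le c_2^3c_1^{-2}\kappa^4$. ∎

**Proof of Proposition 3.** Choose an integer $M=M(\eta)$ with
$$(1+\eta)^{M-1}\ge\eta^{-4},\qquad e^{M/8}\ge5\eta^{-3}.$$
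We may assume that $L$ is large in terms of $\delta$ and $\eta$, since bounded horizons can be absorbed into $k_0$. In particular, $M/L\le\eta$. Call a piece *fast* if $q>\eta$, *medium* if $M/L<q\le\eta$, and *slow* if $q\le M/L$. Let $x$ be an optimal dynamic policy.

*Step 1: Remove late promotion.* For each piece define schedules $x^\circ$ and $x^+$ as follows. Entries not specified are zero.

- For a fast piece, $x^\circ_t=x_t$ for $t\le M$, and $x^+_1=\sum_{t>M}\eta(1+\eta)^{M-t}x_t$.
- For a medium piece, $x^\circ_t=x_t$ for $t\le L/2$, and $x^+_t=L^{-1}\sum_{s>L/2}x_s$ for $t\le L/4$.
- For a slow piece, $x^\circ=x$.

In each of the first two cases, the weights defining $x^+$ are common to the class and sum to at most one. So $\sum_vx^+_{v,t}\le2$, and
$$y=(1-2\eta)x^\circ+\eta x^+$$
is a feasible policy that promotes no new content.

Let $\Delta=\ell(x)-\ell(x^\circ)$. We claim $\ell(y)\ge\Delta/\eta^2$. For a slow piece, $\Delta=0$. For a fast piece,
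$$\ell(y)\ge\eta px_1^+(1+q)^{L-1}\ge\eta^2(1+\eta)^{M-1}\Delta\ge\Delta/\eta^2 .$$
For a medium piece, $\Delta\le pLx_1^+(1+q)^{L/2}$. Using $\ln(1+q)\ge q/2$,
$$\ell(y)\ge\eta px_1^+\frac L5(1+q)^{3L/4}\ge\frac\eta5e^{M/8}\Delta\ge\Delta/\eta^2 .$$

If $\Delta\ge\eta$, then $F(y)\ge f(1/\eta)\ge F(x)/(1+\eta)$. If $\Delta<\eta$, then $F(y)\ge\Delta/(\eta^2+\Delta)\ge\Delta/(2\eta)$, and Lemma 1 gives
$$F(x)\le F(x^\circ)+\Delta\le\Big(\frac1{1-2\eta}+2\eta\Big)F(y).$$
In both cases,
$$F(x)\le(1+O(\eta))F(y). \tag{6}$$

*Step 2: Draw a calendar.* Let $h=e^\delta$, $\delta'=\min\{\delta,\eta/M\}$, $h'=e^{\delta'}$ and $N=\lceil1/\eta\rceil$. Draw $i$ uniformly from $\{0,\dots,N-1\}$ and, independently, $Y$ uniformly from $[0,1]$. Set
$$T_1=Mh^{2i},\qquad T_2=(\eta L/M)h^{-2i}.$$
For large $L$ we have $T_1<T_2$. Use the following breakpoints, where $j$ ranges over the integers:

- the integers in $[0,T_1]$, and the points $T_1$, $T_2$ and $L$;
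- the points $h^{j+Y}$ in $(T_1,T_2)$;
- the points $(h')^{j+Y}$ in $(T_2,L)$.

The phases are the nonempty sets of integers in the intervals $(\alpha,\beta]$ between consecutive breakpoints. There are at most $\ln L/\delta+k_0(\delta,\eta)$ of them. Two periods in one phase differ by at most $\max\{T_2,\delta'L\}\le\eta L/M$.

Let $\bar y$ be obtained by averaging $y$ over each phase. It is a feasible policy.

*Step 3: Fast and slow pieces.* For a fast piece, $y$ vanishes after period $M$, and the first $M$ periods are phases of length one. Thus $\bar y=y$.

For a slow piece, averaging preserves $U_t$ at the end of every phase. It therefore preserves $U_L$ and the sum of $e^{-U_{t-1}}-e^{-U_t}$ over each phase. Within a phase, $(1+q)^{L-t}$ varies by a factor at most $e^\eta$. Hence $\hat\ell(\bar y)\ge e^{-\eta}\hat\ell(y)$, and Lemma 2 gives
$$F(y)\le e^\eta\max\{1+\eta,c(\bar p)\}\,F(\bar y). \tag{7}$$

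*Step 4: Medium pieces.* We first show that
$$F(y)\le(1+\eta)e^\eta f(\ell(y)). \tag{8}$$
If $U_L\le\eta$ under $y$, this follows from Lemma 2. Otherwise, since $y$ vanishes after $L/2$, we have $\ell(y)\ge\eta(1+q)^{L/2}\ge1/\eta$. The right side of (8) is then at least one.

We may assume $\ell(y)>0$. Let $\pi_0$ be the share of the initial term in $\ell(y)$, and let $\pi_t$ be the share of period $t$. Put $r=\ln(1+q)$ and $R_0=1$. For $t\ge1$, let $R_t$ be the average of $e^{-r(s-t)}$ over the periods $s$ in the phase of $t$. Then $\ell(\bar y)=\ell(y)\sum_{t\ge0}\pi_tR_t$. By concavity,
$$F(\bar y)\ge f(\ell(\bar y))\ge\sum_{t\ge0}\pi_tf\big(\ell(y)R_t\big). \tag{9}$$

Fix $t\ge1$. Call $i$ *bad* if $t\in(T_1,hT_1]$ or $t\in(T_2/h,hT_2]$. At most two values of $i$ are bad, so this has probability at most $2\eta$. Condition on any other value of $i$.

If $t\le T_1$, then $R_t=1$. Otherwise the phase of $t$ consists of the integers in $(\sigma,\tilde h\sigma]\cap[1,L]$, where $\tilde h\in\{h,h'\}$ is determined by $t$ and $i$. The endpoint $\sigma$ has the law in Lemma 3 with ratio $\tilde h$. Let $R$ be the corresponding variable of that lemma.

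Write the phase as $\{\alpha+1,\dots,\beta\}$, so that $\alpha\le\sigma$ and $\beta\le\tilde h\sigma$. The average of a decreasing function over an interval decreases in both endpoints. Therefore
$$R_t\ge e^{-r}\operatorname{avg}_{s\in[\alpha,\beta]}e^{-r(s-t)}\ge\frac R{1+\eta}.$$
Lemma 3, the inequality $\rho(\delta')\le\rho(\delta)$ and (9) now give
$$\mathbb EF(\bar y)\ge\frac{1-2\eta}{(1+\eta)\rho(\delta)}\,f(\ell(y)). \tag{10}$$

*Step 5: Combine.* By (6), (7), (8) and (10), every piece satisfies
$$F(x)\le(1+O(\eta))\max\{c(\bar p),\rho(\delta)\}\,\mathbb EF(\bar y).$$
Sum over the corpus, and choose a calendar whose value is at least the expectation. ∎

**Proof of Theorem 2.** Propositions 1 and 2 give the lower bound. For the upper bound, take $\delta_0<\ln2$ and apply Proposition 3 with any $\delta_1\in(\delta,\ln2]$. For large $L$ we have $\lceil\ln L/\delta\rceil\ge\ln L/\delta_1+k_0(\delta_1,\eta)$. Let $L\to\infty$, and then let $\eta\downarrow0$ and $\delta_1\downarrow\delta$. ∎

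**Proof of Corollary 2.** (i) By Proposition 1, a ratio at most $1+\varepsilon<c(\bar p)$ forces $k/L$ to be bounded away from zero. Also $k^*(L)\le L$.

(ii) Theorem 1 gives $k^*(L)\ge\ln L/(e(1+\varepsilon))$. Theorem 2 with a small fixed $\delta$ gives $k^*(L)=O(\ln L)$.

For small $\varepsilon$, put $\delta_\pm=\sqrt{12\varepsilon}\,(1\pm C'\sqrt\varepsilon)$, where $C'$ is a sufficiently large absolute constant. The upper bound of Theorem 2 at $\delta_-$ is then below $1+\varepsilon$, and its lower bound at $\delta_+$ is above $1+\varepsilon$. Since $\Gamma$ is nonincreasing in $k$,
$$\lceil\ln L/\delta_+\rceil<k^*(L)\le\lceil\ln L/\delta_-\rceil$$
for all large $L$. ∎
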